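# Sharp iterated-logarithm rates for the fixed point problem and the generalized split feasibility problem on a stationary polyhedral chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the generalized split feasibility problem, coupled with a fixed point problem, depends on the length $N$ of its chain. Every link carries the same $n\times n$ matrix and the same polyhedron, the fixed point set is a polyhedron, and the infinite chain is assumed solvable. If the matrix has real eigenvalues, bounded solutions of the finite chain approach those of the infinite chain at least as fast as a negative power of the $(H(n)-1)$-fold logarithm of $N$, where $H(n)=n-\lceil(\sqrt{8n+9}-3)/2\rceil$. Rational examples show that no logarithm can be removed in any dimension $n\ge2$. Without the fixed point constraint, $H(n)$ is replaced by $\lfloor n/2\rfloor$, again sharply, and nonreal algebraic eigenvalues are allowed. The lower bounds hold for inertial shrinking approximants that use only the first $k$ links in their first $k$ steps, and one such scheme matches the number of logarithms.

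**MSC:** 47J25; 47H10; 90C34; 41A25

**Keywords:** Shrinking approximants; Generalized split feasibility problem; Fixed point problem; Lower bound; Facial reduction

## 1 Introduction

Throughout, $\mathbb R^n$ carries the Euclidean norm, $n\ge2$, and $\Pi_G$ is the nearest point projector onto a nonempty closed convex set $G$. An operator $U$ with $\operatorname{Fix}(U)\neq\emptyset$ is quasinonexpansive if $\|Up-q\|\le\|p-q\|$ for all $p$ and all $q\in\operatorname{Fix}(U)$.

Reich and Tuyen [9] introduced the generalized split common null point problem. It asks for a point whose successive images along a chain of linear operators $V_1,\dots,V_{N-1}$ are zeros of maximal monotone operators $A_1,\dots,A_N$. Arfat et al. [2] add a fixed point problem (FPP) for an infinite family of demimetric operators and propose inertial shrinking approximants. Their family is infinite, but their chain is finite. We ask what it costs to make the chain infinite too.

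For unrelated links no rate can be expected. We therefore take every $V_j$ to be one matrix $V$, every $A_j$ to be the normal cone operator of one polyhedron $K$, and the solution set of the FPP to be a polyhedron $F$. Problem (1.3) of [2] and its limit then have the solution sets

$$\Omega_N=\{p\in F: V^jp\in K\text{ for }0\le j<N\},\qquad \Omega=\bigcap_{N\ge1}\Omega_N. \tag{1.1}$$

We assume that $\Omega\ne\emptyset$. For large $N$, put

$$\ell_0(N)=e^N,\qquad \ell_{k+1}(N)=\log\ell_k(N),$$

so that $\ell_1=N$, $\ell_2=\log N$, and so on. The *height* of $(V,K,F)$ is the least integer $h\ge0$ such that, for every bounded set $B$, there is $c>0$ with

$$\operatorname{dist}(p,\Omega)\le \ell_h(N)^{-c}\quad\text{for all large }N\text{ and all }p\in\Omega_N\cap B. \tag{1.2}$$

The height is infinite if there is no such $h$. We determine the largest possible height in two classes.

**(A)** If $V$ has real eigenvalues and $F$ is any polyhedron, the largest height is
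$$H(n)=n-\Big\lceil\frac{\sqrt{8n+9}-3}{2}\Big\rceil=n-\sqrt{2n}+O(1).$$

**(B)** If $F=\mathbb R^n$ and every nonreal eigenvalue of $V$ is algebraic, the largest height is $\lfloor n/2\rfloor$.

Both values are attained by rational data with rational eigenvalues and $\|V\|\le1/2$. Thus the chain length needed for accuracy $\varepsilon$ can be a tower of exponentials in $1/\varepsilon$. In large dimension, the FPP added in [2] nearly doubles the height of this tower, even when $F$ is a linear subspace.

The closest earlier work concerns $F=\mathbb R^n$, where $\Omega$ is the maximal admissible set of Gilbert and Tan [6]. One has $\Omega_N=\Omega$ for large $N$ if $V$ has spectral radius below one and $K$ is a polytope with the origin in its interior; see [1, 8] for bounds on $N$. Ahmadi and Günlük [1] show by planar examples that none of these three hypotheses can be dropped. Statement (B) gives the worst-case order of convergence without them, for all rational matrices. D'Costa et al. [5] bound the time needed to leave a compact set from which every orbit escapes, which is the case $\Omega=\emptyset$. Very long runs occur for integer loops given by linear relations [14], a different model. We know of no earlier determination of either height.

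Several of our tools are borrowed. The upper bounds use facial reduction [4], applied to error bounds as in Sturm [11]. Lindstrom, Lourenço and Pong [7] found a logarithmic error bound for the exponential cone and compose such bounds along chains of faces; the logarithms below have a similar origin. Ordering the terms of an orbit by growth is standard in termination analysis [13], and Baker's theorem is used for recurrence estimates in [5]. The new ingredients are a construction that uses each Jordan block repeatedly and a dimension count showing that it is optimal.

Section 2 collects the tools, and Sect. 3 proves (A) and (B). Section 4 treats the shrinking approximants and two further applications. Section 5 gives examples, two of which show that the spectral assumptions cannot simply be omitted.

## 2 Preliminaries

Write $t^-=\max\{-t,0\}$. Fix finite sets $\mathcal K,\mathcal F$ of affine functions such that $K=\{a\ge0\ \forall a\in\mathcal K\}$ and $F=\{f\ge0\ \forall f\in\mathcal F\}$. Fix a closed ball $B$, centered at the origin, whose interior meets $\Omega$. We prove the upper bounds on the larger sets

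$$X_N=\{p\in B: f(p)\ge-e^{-N},\ a(V^jp)\ge-e^{-N}\ \ (f\in\mathcal F,\ a\in\mathcal K,\ 0\le j<N)\}.$$

Constants $C,c>0$, $R>1$ and $\theta\in(0,1)$ may depend on the data and on $B$, and may change from line to line.

A quantity depending on $N$ and $p\in X_N$ is *$k$-small* if, for some $c>0$, its absolute value is at most $\ell_k(N)^{-c}$ for all large $N$ and all $p\in X_N$. The following rules are consequences of $\ell_k=e^{\ell_{k+1}}$.

- **(S1)** Sums and constant multiples of $k$-small quantities are $k$-small. A $k$-small quantity is $(k+1)$-small, and $e^{-N}$ is $0$-small.
- **(S2)** Let $\varepsilon$ be $k$-small and $T=\lceil\delta\ell_{k+1}\rceil$, with $\delta>0$ small enough. Then $R^T\varepsilon$ and $\theta^T$ are $k$-small, also after multiplication by a fixed power of $T$.
- **(S3)** Let $k\ge1$, let $\varepsilon$ be $k$-small and $\varepsilon'$ be $(k-1)$-small, and let $T=\lceil\ell_k^\delta\rceil$, with $\delta>0$ small enough. Then $T^n\varepsilon$, $R^T\varepsilon'$ and $T^{-c}$ are $k$-small.

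In (S2) and (S3) we have $T\to\infty$, and $2T<N$ for large $N$.

The first lemma is a standard theorem of the alternative.

**Lemma 2.1** *Let $D$ be a compact set of affine functions on a finite-dimensional affine space $M$, and suppose that $G=\{y\in M:\phi(y)\ge0\ \forall\phi\in D\}$ is nonempty. Then one of the following holds:*

*(i) $\operatorname{dist}(y,G)\le C(1+\|y\|)\max_{\phi\in D}\phi(y)^-$ for all $y\in M$, where an empty maximum is $0$;*

*(ii) some convex combination $\sum_i t_i\phi_i$, with $t_i>0$ and $\phi_i\in D$, vanishes on $M$.*

*Proof* Suppose that $0\in\operatorname{conv}(D\cup\{1\})$. Evaluation at a point of $G$ shows that the constant function has weight zero, which gives (ii).

Otherwise, some linear functional on the space of affine functions is positive on the compact set $D\cup\{1\}$. Normalized to equal $1$ at the constant $1$, it is evaluation at a point $z\in M$. Hence $\phi(z)\ge\delta>0$ on $D$. With $\varepsilon=\max_D\phi(y)^-$, the point $(\delta y+\varepsilon z)/(\delta+\varepsilon)$ lies in $G$, which gives (i). □

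**Lemma 2.2** (Baker's theorem; see [3]) *For nonzero algebraic numbers $\zeta_1,\dots,\zeta_s$ there is $\kappa>0$ with the following property. If $q\ge2$, $\nu\in\mathbb Z^s$, $\|\nu\|_\infty\le q$ and $\zeta^\nu:=\prod_l\zeta_l^{\nu_l}\ne1$, then $|\zeta^\nu-1|\ge q^{-\kappa}$.*

The next lemma rests on a quantitative Kronecker theorem, as in [5, Sect. 4]. We include a short proof.

**Lemma 2.3** *Let $W$ be an operator on a finite-dimensional real space whose eigenvalues are algebraic and of modulus one. Let $a\neq0$ be a linear functional. There is an integer $m\geq 0$, smaller than the dimension, such that $a_j=(j+1)^{-m}a\circ W^j$ satisfies $c\le\|a_j\|\le C$ for all $j\ge0$. Moreover, for all large $T$ and all $j\ge T$, there is an integer $i\in[T,2T]$ with $\|a_j-a_i\|\le CT^{-c}$.*

*Proof* Write $W=Z(Id+Y)$, with $Z$ semisimple, $Y$ nilpotent and $ZY=YZ$. Let $m$ be the largest integer with $a\circ Y^m\ne0$. Then
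$$a_j=\tfrac1{m!}\,a\circ Y^mZ^j+O(1/(j+1)).$$
The positive and negative powers of $Z$ are bounded, and no $a_j$ is zero. This proves the first claim.

Let $\zeta_1,\dots,\zeta_s$ be the eigenvalues. On the torus $|w_1|=\dots=|w_s|=1$, consider
$$\Phi(w)=\prod_l\Big|\frac{1+w_l}{2}\Big|^{2q}\le\exp\Big(-\frac q4\sum_l|1-w_l|^2\Big).$$
Its Fourier coefficients are nonnegative, sum to one, and vanish for $\|\nu\|_\infty>q$. The constant coefficient is at least $(2q+1)^{-s}$. By Lemma 2.2 and summation of geometric series, the mean of $\Phi(\zeta_1^{i-j},\dots,\zeta_s^{i-j})$ over $T\le i<2T$ is at least $(2q+1)^{-s}-2q^\kappa/T$.

For $q=\lceil T^{1/(\kappa+s+1)}\rceil$ and large $T$, this exceeds $\frac12(2q+1)^{-s}$. Hence some $i$ satisfies $\sum_l|\zeta_l^i-\zeta_l^j|^2\le C(\log q)/q$. Then $\|Z^i-Z^j\|\le CT^{-c}$, and the second claim follows. □

## 3 Convergence analysis of the truncated chains

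We begin with the lower bounds.

**Theorem 3.1** *Let $h=H(n)$. There are a rational matrix $V$ with rational eigenvalues and $\|V\|\le1/2$, a rational simplicial cone $K$, a rational linear subspace $F$, a point $u\in\{0,1\}^n$, a coordinate $p_*$ and $c>0$ such that, for all large $N$:*

*(i) $p_*=0$ on $\Omega$, whereas some $w\in\Omega_N\cap[0,1]^n$ has $w_*\ge c/\ell_h(N)$;*

*(ii) $\operatorname{dist}(\Pi_Gu,\Omega)\ge c/\ell_h(N)$ for every closed convex set $G\supset\Omega_N$.*

*In particular, the height is at least $h$. The same statements hold with $h=\lfloor n/2\rfloor$ and $F=\mathbb R^n$.*

*Proof* A product with the one-dimensional data $V=0$, $K=[0,\infty)$, $F=\mathbb R$, $u=0$ raises the dimension by one. It therefore suffices to work in dimension at most $n$.

*Step 1. The construction.* Coordinates are indexed by a set $I$ of pairs $(i,s)$, each with a rank $r(i,s)\in\{1,\dots,h+1\}$.

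For $h=H(n)$, let $g$ be the least integer with $g(g+1)/2\ge h$. The number $g'=n-H(n)$ is the least positive integer with $g'(g'+3)/2\ge n$. Hence $g'(g'+1)/2\ge h$, so $g\le g'$ and $h+g\le n$. List the pairs with $0\le s<i\le g$ in the order
$$(1,0),\dots,(g,0),\quad(2,1),\dots,(g,1),\quad\dots,\quad(g,g-1).$$
Delete the first $g(g+1)/2-h$ of them, which is fewer than $g$. Give the others the ranks $1,\dots,h$ in order. Complete $I$ by the diagonal pairs, with
$$r(s,s)=r(g,s-1)\quad(1\le s<g),\qquad r(g,g)=h+1.$$
Then $|I|=h+g$.

For $h=\lfloor n/2\rfloor$, take instead $I=\{1,\dots,h\}\times\{0,1\}$, with $r(i,0)=i$ and $r(i,1)=h+1$.

In both cases exactly one pair has rank $h$, and its coordinate is $p_*$. Whenever $(i,s-1)$ and $(i,s)$ lie in $I$ and $k=r(i,s-1)$, the following hold:

- **(P1)** $r(i,s)>k$.
- **(P2)** If $k\ge2$, then $(i-1,s-1)$ lies in $I$ and has rank $k-1$.
- **(P3)** Those pairs $(i-m,s-m)$ and $(i-m,s-1-m)$, $m\ge1$, that lie in $I$ have rank below $k$.

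These are immediate in the second case, and follow from the order of the list in the first case when $s<i$. When $s=i$, property (P1) holds because $r(s,s-1)<r(g,s-1)$ for $s<g$ and $r(g,g)=h+1$. Property (P2) holds because the predecessor of $(s,s-1)$ is $(g,s-2)$, which has the rank of $(s-1,s-1)$. Property (P3) holds because all listed pairs with second index below $s-1$ precede $(s,s-1)$. Note also that every $k\le h$ arises from some such $(i,s)$.

With the convention $p_{i,s}=0$ for $(i,s)\notin I$, define, for $(i,s)\in I$,
$$(Vp)_{i,s}=2^{-i-1}(p_{i,s}-p_{i,s-1}),\qquad z_{i,s}(p)=\sum_{m\ge0}p_{i-m,s-m}.$$
Let $K=\{p:z_{i,s}(p)\ge0\text{ for all }(i,s)\in I\}$. Let $F$ consist of the points whose coordinates of rank $k$ agree, for each $k\le h$. In the second case $F$ is the whole space. The map $p\mapsto z(p)$ is unitriangular, so $K$ is simplicial. Also $\|V\|\le1/2$, and
$$(V^jp)_{i,s}=2^{-(i+1)j}\sum_{m\ge0}(-1)^m\binom jm p_{i,s-m}. \tag{3.1}$$

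*Step 2. All coordinates of rank at most $h$ vanish on $\Omega$.* Let $p\in\Omega$ and $k\le h$, and suppose that the coordinates of $p$ of rank below $k$ vanish. By (P1) and (3.1), the same is true of every $V^jp$. Choose $(i,s)\in I$ with $r(i,s-1)=k$. By (P3),
$$0\le z_{i,s-1}(p)=p_{i,s-1},\qquad 0\le2^{(i+1)j}z_{i,s}(V^jp)=p_{i,s}-jp_{i,s-1}\quad(j\ge0).$$
Thus $p_{i,s-1}=0$. Since $p\in F$, all coordinates of rank $k$ vanish, and the claim follows by induction.

*Step 3. A point of $\Omega_N$.* Put $T_1=N$ and $T_{k+1}=2h\log T_k$. For large $N$ we have $T_1\ge\dots\ge T_h$, $T_h\to\infty$ and $T_h\le C\ell_h(N)$. Define
$$\xi_k=\prod_{l=k}^h\frac1{4T_l},\qquad\xi_{h+1}=1,\qquad w_{i,s}=\xi_{r(i,s)}.$$
Then $w\in F$. We prove by induction on $i$ that
$$2^{(i+1)j}z_{i,s}(V^jw)\ge\tfrac12w_{i,s}\qquad((i,s)\in I,\ 0\le j\le N). \tag{3.2}$$

The function $z_{i,s}(p)-p_{i,s}$ is either zero or a constraint of $K$ with smaller first index. By induction it is nonnegative at $V^jw$. If $(i,s-1)\notin I$, then (3.2) follows from (3.1). Otherwise put $k=r(i,s-1)$.

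Suppose that $j\le T_k$. Property (P1) gives $w_{i,s-m}\le(4T_k)^{-m}w_{i,s}$. The sum in (3.1) is therefore at least $(1-\sum_{m\ge1}4^{-m})w_{i,s}=\frac23w_{i,s}$, which proves (3.2).

Suppose that $T_k<j\le N$. Then $k\ge2$ and
$$\xi_{k-1}\ge(4T_{k-1})^{-h}=4^{-h}e^{-T_k/2}\ge4^{-h}e^{-j/2}.$$
By (P2), the induction hypothesis and (3.1),
$$2^{(i+1)j}z_{i,s}(V^jw)\ge2^{j-1}\xi_{k-1}-(j+1)^n\ge\tfrac12\,4^{-h}(2/\sqrt e)^j-(j+1)^n.$$
Since $2>\sqrt e$ and $j>T_h\to\infty$, the last expression exceeds $1$ for large $N$. This proves (3.2). Hence $w\in\Omega_N$ and $w_*=\xi_h=1/(4T_h)$, which gives (i).

*Step 4. The anchor.* Let $u$ have entry $1$ at the pairs of rank $h$ and $h+1$, and $0$ elsewhere. Step 2 gives $\operatorname{dist}(u,\Omega)\ge1$. For large $N$,
$$\|u-w\|^2\le(1-\xi_h)^2+n\xi_h^2\le(1-\xi_h/2)^2.$$
If $G\supset\Omega_N$, then $\|u-\Pi_Gu\|\le\|u-w\|$. The triangle inequality yields $\operatorname{dist}(\Pi_Gu,\Omega)\ge\xi_h/2$. □

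In this construction a logarithm is gained each time a small coordinate in one Jordan block compensates for the next, slower block. The subspace $F$ then passes the error back to a faster block, at the cost of one dimension. The next proof shows that no arrangement is more economical.

**Theorem 3.2** *If $V$ has real eigenvalues, then $\operatorname{dist}(p,\Omega)$ is $H(n)$-small. In particular, the height is at most $H(n)$.*

*Proof* *Step 1. Expansion of the constraints.* Add the functions $a\circ V^j$ with $a\in\mathcal K$ and $j<n$ to $\mathcal F$. Replace each $a\in\mathcal K$ by $a\circ V^n$ and $a\circ V^{n+1}$, and then replace $V$ by $V^2$. The set $\Omega$ is unchanged. For large $N$, the old $X_N$ lies in the new $X_{\lfloor N/3\rfloor}$, and $\ell_k(\lfloor N/3\rfloor)\ge\ell_k(N)^{1/4}$.

We may thus assume that the eigenvalues are nonnegative and that the linear part $a'$ of each $a\in\mathcal K$ vanishes on the generalized kernel of $V$. Let $P_\lambda$ be the spectral projectors, with $P_1=0$ if $1$ is not an eigenvalue. Then
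$$a\circ V^j=\sum_{\lambda}\sum_{m=0}^{n-1}\binom jm\lambda^ja_{\lambda,m}, \tag{3.3}$$
where $\lambda$ runs over $1$ and the positive eigenvalues. Here $a_{\lambda,m}=a'\circ(V/\lambda-Id)^mP_\lambda$, except that the constant $a(0)$ is added to $a_{1,0}$.

The linear part of $a_{\lambda,m}$ lies in $E_\lambda^*=\{\phi\in(\mathbb R^n)^*:\phi=\phi\circ P_\lambda\}$. For $m\ge1$, the function $a_{\lambda,m}$ lies in $J_\lambda=E_\lambda^*\circ(V-\lambda Id)$. For each eigenvalue $\lambda$, this is a proper subspace of $E^*_\lambda$.

*Step 2. A filtration.* Let $\mathcal C_k$ be the convex cone of affine functions $\phi$ for which $\phi(p)^-$ is $k$-small. Put $\mathcal A_k=\mathcal C_k\cap(-\mathcal C_k)$, and let $M_k$ be the common zero set of $\mathcal A_k$. The linear spaces $\mathcal A_k$ increase with $k$.

The set $\Omega\cap B$ lies in every $X_N$ and has the same affine hull as $\Omega$. Hence $\Omega\subset M_k$. Consequently $\mathcal A_k$ consists of all affine functions vanishing on $M_k$. Moreover, $\|p-p'\|$ is $k$-small, where $p'=\Pi_{M_k}p$.

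Consider $a\in\mathcal K$ with some coefficient outside $\mathcal A_k$; for any other $a$, all $a\circ V^j$ vanish on $M_k$. Its *$k$-leading coefficient* is the $a_{\lambda,m}\notin\mathcal A_k$ with lexicographically largest $(\lambda,m)$. Put
$$a^{[j]}=\lambda^{-j}\binom{j+m}{m}^{-1}a\circ V^j.$$
By (3.3), $a^{[j]}\to a_{\lambda,m}$ as affine functions on $M_k$. The error is $O(\tau(j))$, where $\tau(j)=1/j$ if $m\ge1$ and $\tau(j)=\theta^j$ if $m=0$.

Call $a$ *critical at level $k$* if all of the following hold:

1. $m\ge1$;
2. $a_{\lambda,m}$ is not constant on $M_k$;
3. if $k\ge1$, some $a_{\sigma,l}$ with $\sigma>\lambda$ lies in $\mathcal A_k\setminus\mathcal A_{k-1}$.

*Step 3. The quantity $\sup_{j\ge0}a^{[j]}(p')^-$ is $(k+1)$-small. It is $k$-small unless $a$ is critical at level $k$.*

The quantity $\varepsilon=e^{-N}+\sum_{\sigma>\lambda}\sum_l|a_{\sigma,l}(p)|$ is $k$-small. Let $1\le T<N$. For $j\le T$, compare $a^{[j]}(p')$ with $a^{[j]}(p)$, using (3.3) and the fact that $a_{\sigma,l}(p')=0$ for $\sigma>\lambda$. For $j>T$, compare $a^{[j]}(p')$ with $a^{[T]}(p')$. This gives
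$$\sup_{j\ge0}a^{[j]}(p')^-\le C\big(T^n\|p-p'\|+R^T\varepsilon+\tau(T)\big). \tag{3.4}$$

Choose $T$ by (S2). The first two terms are $k$-small, and the third is $(k+1)$-small. It remains to consider the three ways in which $a$ can fail to be critical.

If condition 1 fails, the third term is $k$-small too. If condition 2 fails, the constant value of $a_{\lambda,m}$ on $M_k$ is positive, because it is nonzero and $a_{\lambda,m}\ge0$ on $\Omega$. Then $a^{[j]}(p')\ge0$ for all $j$ beyond a fixed index, so the third term can be omitted. If condition 3 fails, then $k\ge1$ and $\varepsilon$ is $(k-1)$-small. Choosing $T$ by (S3) then makes all three terms $k$-small.

Letting $j\to\infty$, we also see that the $k$-leading coefficient lies in $\mathcal C_{k+1}$, and lies in $\mathcal C_k$ unless $a$ is critical.

*Step 4. If $\operatorname{dist}(p,\Omega)$ is not $k$-small, then some $a$ is critical at level $k$. If it is not $(k+1)$-small either, then $a$ can be chosen with its $k$-leading coefficient in $\mathcal A_{k+1}$.*

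Let $D$ consist of the nonzero restrictions to $M_k$ of the functions $f\in\mathcal F$, the functions $a^{[j]}$, and the $k$-leading coefficients. The finitely many sequences $a^{[j]}$ have nonzero limits on $M_k$, so $D$ is compact. It defines $\Omega$ within $M_k$, and we apply Lemma 2.1.

In case (i), Step 3 shows that $\operatorname{dist}(p,\Omega)$ is $(k+1)$-small, and that it is $k$-small if no $a$ is critical. Both assertions follow.

In case (ii), we have $\sum_it_i\phi_i\in\mathcal A_k$, where $t_i>0$ and each $\phi_i\notin\mathcal A_k$ is one of the listed functions. All $\phi_i$ lie in $\mathcal C_{k+1}$, so this relation puts each of them in $\mathcal A_{k+1}$. If they all lay in $\mathcal C_k$, it would put them in $\mathcal A_k$. Hence some $\phi_i$ is outside $\mathcal C_k$. Each $f$ and each $a^{[j]}$ lies in $\mathcal C_0$, so this $\phi_i$ is the leading coefficient of a critical constraint.

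*Step 5. Counting dimensions.* Let $h\ge1$, and suppose that $\operatorname{dist}(p,\Omega)$ is not $(h-1)$-small. We show that $h\le H(n)$, which proves the theorem.

For $0\le k<h$, let $L_k$ be the space of linear parts of the functions in $\mathcal A_k$. Put $L_h=(\mathbb R^n)^*$. Step 4 at the levels $0,\dots,h-1$, together with conditions 1 and 2, gives eigenvalues $\lambda_k$ and functionals
$$\phi_k\in J_{\lambda_k}\cap(L_k\setminus L_{k-1})\qquad(1\le k\le h).$$
A function in $\mathcal A_k\setminus\mathcal A_{k-1}$ vanishes on $\Omega$ but not on all of $M_{k-1}$, so it is not constant on $M_{k-1}$. Condition 3 therefore gives eigenvalues $\sigma_k>\lambda_{k+1}$ and functionals
$$\psi_k\in E^*_{\sigma_k}\cap(L_k\setminus L_{k-1})\qquad(1\le k<h).$$
Call $k<h$ a *restart* if $\lambda_{k+1}\ge\lambda_k$. At a restart, $\sigma_k\ne\lambda_k$.

Let $\nu_1>\nu_2>\cdots$ be the positive eigenvalues, with algebraic multiplicities $n_i$. Let $h_i$ count the indices $k$ with $\lambda_k=\nu_i$, and let $s_i$ count the restarts $k$ with $\sigma_k=\nu_i$. Vectors taken from distinct differences $L_k\setminus L_{k-1}$ are linearly independent. Applying this in $J_{\nu_i}$ and in $E^*_{\nu_i}$ gives $h_i\le n_i-1$ and $h_i+s_i\le n_i$. Thus
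$$g_i:=n_i-h_i\ge\max\{1,s_i\}.$$

Let $k<k'$ be consecutive occurrences of $\nu_i$ in the sequence $(\lambda_k)$. Let $t$ be the first index in $[k,k')$ with $\lambda_{t+1}\ge\nu_i$. Then $\lambda_t\le\nu_i$, so $t$ is a restart with $\sigma_t>\nu_i$. Different pairs of consecutive occurrences give different $t$. Consequently
$$h_i\le1+\sum_{l<i}s_l\le1+\sum_{l<i}g_l.$$

Put $g=n-h$, so that $g\ge\sum_ig_i$. Since every $g_l\ge1$, the numbers $1+\sum_{l<i}g_l$ are distinct integers in $[1,g]$. Hence $h=\sum_ih_i\le g(g+1)/2$, that is, $n\le g(g+3)/2$. This is equivalent to $h\le H(n)$. □

Without the FPP, the error cannot be passed back to a faster block. For a modulus $\rho$ of an eigenvalue of $V$, let $E_\rho$ be the real spectral subspace of all eigenvalues of that modulus. Call $\rho>0$ *periodic* if $W_\rho=\rho^{-1}V|_{E_\rho}$ has finite order, and *aperiodic* otherwise. An aperiodic modulus has $\dim E_\rho\ge2$.

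**Theorem 3.3** *Let $F=\mathbb R^n$, and suppose that every nonreal eigenvalue of $V$ is algebraic. If $V$ has $r$ aperiodic moduli, then $\operatorname{dist}(p,\Omega)$ is $r$-small. In particular, the height is at most $r\le\lfloor n/2\rfloor$.*

*Proof* *Step 1. Invariant subspaces.* Replace $V$ by $V\oplus1$, each $a$ by $(p,t)\mapsto a'(p)+a(0)t$, and $p$ by $(p,1)$, enlarging $B$. The number $r$ is unchanged. If $(y,t)$ solves the new problem and lies within $\varepsilon\le1/2$ of $(p,1)$, then $y/t$ solves the old one and lies within $C\varepsilon$ of $p$. We may therefore assume that all $a$ are linear, on a space of dimension $n+1$.

Write $p=\sum_\rho p_\rho$ with $p_\rho\in E_\rho$. Let $k_\rho\le r$ be the number of aperiodic moduli that are at least $\rho$. Choose a $V$-invariant subspace $M_\rho\subset E_\rho$ of least dimension such that
$$\varepsilon_\rho=\operatorname{dist}(p_\rho,M_\rho)\quad\text{is }k_\rho\text{-small}.$$
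Put $M=\bigoplus M_\rho$, $p'_\rho=\Pi_{M_\rho}p_\rho$ and $p'=\sum p'_\rho$. As before, $\Omega\subset M$. Also $\|p-p'\|$ is $r$-small.

For $a\in\mathcal K$ not vanishing on $M$, let $\rho(a)$ be the largest $\rho$ with $a|_{M_\rho}\ne0$. If $\rho=\rho(a)>0$, the eigenvalues of $W_\rho$ are algebraic. Take $m$ from Lemma 2.3 applied on $M_\rho$, and put
$$a^{[j]}=\rho^{-j}(j+1)^{-m}a\circ V^j.$$
If $\rho(a)=0$, put $a^{[j]}=a\circ V^j$; only finitely many of these are nonzero on $M$.

Let $D_a$ be the closure of the set of nonzero restrictions $a^{[j]}|_M$. It is compact. Each of its elements is nonzero on $M_{\rho(a)}$ and zero on $M_\sigma$ for $\sigma>\rho(a)$. The union $D$ of the sets $D_a$ defines $\Omega$ within $M$.

*Step 2. If $\rho=\rho(a)>0$, there is a $k_\rho$-small $\eta\geq 0$ such that*
$$a^{[j]}(p')\ge-\eta-C\theta^j\|p-p'\|\qquad\text{for all }j\ge0. \tag{3.5}$$
For $j\le2T<N$, split $p-p'$ into its components of modulus above, equal to and below $\rho$. This gives
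$$a^{[j]}(p')\ge-CR^T\Big(e^{-N}+\sum_{\sigma>\rho}\varepsilon_\sigma\Big)-CT^n\varepsilon_\rho-C\theta^j\|p-p'\|.$$
For $j>2T$, Lemma 2.3 gives $i\in[T,2T]$ with $|a^{[j]}(p')-a^{[i]}(p')|\le CT^{-c}$. If $\rho$ is periodic, then $m=0$ and we can take $W_\rho^i=W_\rho^j$, which improves this bound to $C\theta^T$.

In the periodic case, choose $T$ by (S2). In the aperiodic case, each $\varepsilon_\sigma$ with $\sigma>\rho$ is $(k_\rho-1)$-small, and we choose $T$ by (S3). Either choice proves (3.5).

It follows that $\max_{\phi\in D}\phi(p')^-$ is $r$-small. For the finitely many functions arising from $\rho(a)=0$, this follows directly from $p\in X_N$. Hence the theorem holds in case (i) of Lemma 2.1.

*Step 3. Case (ii) of Lemma 2.1 is impossible.* Suppose that $\sum_it_i\phi_i=0$ on $M$, with $t_i>0$ and $\phi_i\in D_{a_i}$. Let $\rho=\max_i\rho(a_i)$, and keep only the indices attaining this maximum, one of which is $i=1$. The relation still holds on $M_\rho$. The subspace
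$$M'=\{y\in M_\rho:\phi_1(V^ty)=0\text{ for }0\le t\le n\}$$
is proper in $M_\rho$, and it is invariant by the Cayley–Hamilton theorem. We show that $\operatorname{dist}(p'_\rho,M')$ is $k_\rho$-small, contrary to the choice of $M_\rho$.

If $\rho=0$, each $\phi_i$ is the restriction of some $a_i\circ V^{j_i}$. Hence, for $0\le t\le n$,
$$\phi_i(V^tp_0')=\phi_i(V^tp')\ge-e^{-N}-C\|p-p'\|.$$
The relation then shows that each $\phi_1(V^tp'_0)$ is $r$-small. Since $k_0=r$, the claim follows.

If $\rho>0$, then (3.5) gives $a_i^{[j]}(p'_\rho)\ge-\eta-C\theta^j$ for all $j$. Therefore, for all $j,t\ge0$,
$$a_i^{[j]}(W_\rho^tp'_\rho)=\Big(\frac{j+t+1}{j+1}\Big)^{m}a_i^{[j+t]}(p'_\rho)\ge-(t+1)^n(\eta+C\theta^t).$$
This bound passes to $\phi_i$, and the relation yields
$$|\phi_1(W_\rho^tp'_\rho)|\le C(t+1)^n(\eta+\theta^t).$$
Using $t=T,\dots,T+n$, we obtain $\operatorname{dist}(W_\rho^Tp'_\rho,M')\le CT^n(\eta+\theta^T)$. Since $W_\rho M'=M'$ and $\|W_\rho^{-T}\|\le CT^n$, it follows that
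$$\operatorname{dist}(p'_\rho,M')\le CT^{2n}(\eta+\theta^T).$$
With $T$ chosen by (S2), this is $k_\rho$-small. □

Theorems 3.1–3.3 prove (A) and (B).

## 4 Applications

### 4.1 Inertial shrinking approximants

The infinite family in [2] can carry the links of an infinite chain. Given quasinonexpansive operators $U_m$, such as the relaxed demimetric operators of [2], and weights $\beta_m\in[0,1]$, define as in [2, 10]
$$Q_{k,k+1}=Id,\qquad Q_{k,m}=\beta_mU_mQ_{k,m+1}+(1-\beta_m)Id,\qquad S_k=Q_{k,1}.$$
Let $\mu_k\in[0,1]$ and $\gamma_k\in[0,b]$, where $b<1$. Starting from $d_0,d_1\in\mathbb R^n$ and $G_1=\mathbb R^n$, compute
$$\begin{cases}x_k=d_k+\mu_k(d_k-d_{k-1}),\\ y_k=\gamma_kx_k+(1-\gamma_k)S_kx_k,\\ G_{k+1}=\{p\in G_k:\|y_k-p\|\le\|x_k-p\|\},\\ d_{k+1}=\Pi_{G_{k+1}}d_1.\end{cases} \tag{4.1}$$
The new half-space is the set $H_{k+1}$ of [2, Algorithm 1]. That algorithm is printed without intersection with the earlier sets, although its proof uses nested sets. We retain the intersection, as in [12].

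**Theorem 4.1** *Let $h=H(n)$ in class (A) and $h=\lfloor n/2\rfloor$ in class (B). Put $q=\Pi_\Omega d_1$. Each of the following holds for some $c>0$ and all large $k$.*

*(i) Take the data of Theorem 3.1 and $d_1=u$. For all weights and parameters, and all quasinonexpansive $U_m$ with $\Omega_m\subset\operatorname{Fix}(U_m)$, we have $\operatorname{dist}(d_{k+1},\Omega)\ge c/\ell_h(k)$.*

*(ii) For any data in the class, the choice $U_m=\Pi_{\Omega_m}$, $\beta_m=m/(m+1)$ gives $\|d_k-q\|\le\ell_h(k)^{-c}$.*

*(iii) For any data in the class, let $U_m$ be the projector onto $\{p\in F:V^{m-1}p\in K\}$ and let $\beta_m=1/2$. Then $\|d_k-q\|\le\ell_{h+1}(k)^{-c}$.*

*Proof* If $p\in\Omega_k$ and $i\le k$, downward induction on $m$ gives $\|Q_{i,m}x-p\|\le\|x-p\|$ for all $x$. Hence $\Omega_k\subset G_{k+1}$, and (i) follows from Theorem 3.1(ii).

For (ii) and (iii), put $\Delta=\|q-d_1\|$. Every $p\in G_k$ satisfies
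$$\|p-d_k\|^2\le\|p-d_1\|^2-\|d_k-d_1\|^2.$$
Apply this to $p=d_{k+1}$ and to $p=q$. We find that $\|d_k-d_1\|$ is nondecreasing and at most $\Delta$, that $\sum_{i\ge1}\|d_{i+1}-d_i\|^2\le\Delta^2$, and that
$$\|d_k-q\|^2\le\Delta^2-\|d_i-d_1\|^2\le2\Delta\operatorname{dist}(d_i,\Omega)\qquad(1\le i\le k). \tag{4.2}$$

Choose $i\in[k/2,k]$ with $\|d_{i+1}-d_i\|+\|d_i-d_{i-1}\|\le Ck^{-1/2}$, and write $x=x_i$. Since $d_{i+1}\in G_{i+1}$, we have $\|x-y_i\|\le2\|x-d_{i+1}\|$. Therefore
$$\|x-d_i\|+\|x-S_ix\|\le Ck^{-1/2}.$$
Put $e_m=\|x-q\|^2-\|Q_{i,m}x-q\|^2$. Then $e_{i+1}=0$, $e_1\le Ck^{-1/2}$, and
$$e_m\ge\beta_me_{m+1}+\beta_m(1-\beta_m)\|U_mQ_{i,m+1}x-x\|^2.$$
Each $U_m$ is a projector, so
$$\beta_1\cdots\beta_m(1-\beta_m)\operatorname{dist}(x,\operatorname{Fix}(U_m))^2\le Ck^{-1/2}\qquad(m\le i).$$

In (ii), the factor on the left is $(m+1)^{-2}$. Thus $x$ lies within $Ck^{-1/8}$ of $\Omega_N$ for $N=\lfloor k^{1/8}\rfloor$.

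In (iii), the factor is $2^{-m-1}$. The constraints defining $\Omega_N$ are therefore violated at $x$ by at most $CR^Nk^{-1/4}$, for $N\le i$. With $B$ large enough, this gives $x\in X_N$ for $N=\lfloor\delta\log k\rfloor$ and small $\delta>0$.

Theorems 3.2 and 3.3, together with (4.2), now give both estimates. □

**Remark 4.2** Part (i) uses only the inclusion $\Omega_k\subset G_{k+1}$. It remains true with arbitrary inertial parameters, with old half-spaces discarded, and with the split half-spaces $W_{k+1}$ of [2] added for any of the first $k$ links. It also covers the Halpern-type Algorithm 2 of [2] with anchor $u$. It does not cover methods that jump to remote links or exploit the Jordan form of $V$.

### 4.2 Linear programs that are robust to dynamics

Ahmadi and Günlük [1] optimize a linear function over $\Omega$, with $F=\mathbb R^n$, through the relaxations $\Omega_N$. Let $K$ be a polytope and $V$ a rational matrix. By Theorem 3.3, the gap between the optimal values is eventually at most $\ell_{\lfloor n/2\rfloor}(N)^{-c}$.

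For a lower bound, intersect the cone of the second construction in Theorem 3.1 with $[-n,n]^n$ and maximize $p_*$. The orbit of $w$ stays in this box, so the gap is at least $c/\ell_{\lfloor n/2\rfloor}(N)$. Thus, among the three obstacles to finite convergence in [1], an origin on the boundary of $K$ is enough to produce the largest number of logarithms.

### 4.3 Detection of infeasibility

Take the data of Theorem 3.1 with $h=H(n)$, and replace $F$ by the polytope $\{p\in F\cap[0,1]^n:p_*\ge\varepsilon\}$. The infinite chain has no solution, so by compactness some finite chain has none. For small $\varepsilon$, Theorem 3.1(i) shows that the shortest such chain has length at least
$$\underbrace{\exp\cdots\exp}_{H(n)-1}(c/\varepsilon).$$
By contrast, if every orbit of a rational matrix leaves a rational polytope, the escape time in fixed dimension is at most exponential in a polynomial of the bit size [5, Theorem 1]. That bound therefore does not extend to orbits started in a prescribed smaller polytope.

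## 5 Examples and results

Table 1 compares the two heights. They first differ in dimension five.

**Table 1** Largest height in dimension $n$

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 20 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|
| Class (B), without FPP | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 10 | 50 |
| Class (A), with FPP | 1 | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 15 | 87 |

**Example 5.1** For $n=5$, the construction reads
$$V(x_0,x_1,y_0,y_1,y_2)=\Big(\frac{x_0}4,\frac{x_1-x_0}4,\frac{y_0}8,\frac{y_1-y_0}8,\frac{y_2-y_1}8\Big),$$
$$K=\{x_0\ge0,\ x_1\ge0,\ y_0\ge0,\ y_1+x_0\ge0,\ y_2+x_1\ge0\},\qquad F=\{x_1=y_0\}.$$
Here $\Omega$ is the nonnegative $y_2$-axis, while $\Omega_N$ contains bounded points with $y_1\ge c/\log\log N$. If the equation $x_1=y_0$ is removed, Theorem 3.3 bounds the error of the resulting problem by $(\log N)^{-c}$.

In the next two examples, $(\varepsilon_N)$ is any sequence in $(0,1)$ tending to zero. We find data whose error on a bounded set exceeds $\varepsilon_N$ infinitely often. A sufficiently slow sequence then gives infinite height.

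**Example 5.2** *Algebraicity cannot be omitted in (B).* On $\mathbb R^2=\mathbb C$, let $Vp=e^{i\vartheta}p$ and $K=\{\operatorname{Re}p\le1\}$. Let $O_l$ be the set of $\vartheta$ for which there are $N\ge l$ and $p$ with
$$1+\varepsilon_N<|p|<2,\qquad\operatorname{Re}(e^{ij\vartheta}p)<1\quad(0\le j<N).$$
This set is open. It contains $2\pi\mathbb Q$, since a finite orbit on the unit circle that misses $1$ can be slightly enlarged. By Baire's theorem, $\bigcap_lO_l$ contains some $\vartheta\notin2\pi\mathbb Q$. For this angle, $\Omega$ is the unit disc, and the claim follows.

**Example 5.3** *Real eigenvalues cannot be replaced by algebraic ones in (A).* On $\mathbb C\times\mathbb R$, let
$$V(z,s)=(\zeta z,s/2),\quad\zeta=\tfrac{3+4i}5,\qquad K=\{\operatorname{Re}z+s\le1\},\qquad F=\{w\}\times[0,1],$$
where $|w|=1$. Then $\Omega_N=\{w\}\times[0,\min\{1,s_N(w)\}]$, with
$$s_N(w)=\min_{j<N}2^j(1-\operatorname{Re}\zeta^jw).$$
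The open sets $\{w:\inf_Ns_N(w)<1/l\}$ contain all the points $\zeta^{-j}$, so they are dense in the circle.

The set where $1-\operatorname{Re}\zeta^jw<2^{-j}$ has measure $O(2^{-j/2})$. By the Borel–Cantelli lemma, $\inf_Ns_N(w)>0$ for almost every $w$. Hence the open sets $\{w:s_N(w)>\varepsilon_N\text{ for some }N\ge l\}$ are dense as well. Baire's theorem gives a point $w$ in all these sets. For it, $\Omega=\{(w,0)\}$ and the error exceeds $\varepsilon_N$ infinitely often.

## 6 Conclusions

The shrinking approximants of [2], with nested sets, extend to infinite stationary polyhedral chains. In classes (A) and (B) we determined the number of logarithms in the best worst-case rate that they can achieve when the links are used in order. It is $H(n)-1$ with the fixed point constraint and $\lfloor n/2\rfloor-1$ without it, and inertia does not reduce it.

We have not determined the best exponent $c$ in (1.2). We also leave open the case of nonreal eigenvalues when $V$, $K$ and $F$ are all rational, since the point $w$ in Example 5.3 need not be algebraic.
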